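\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\lam}{\lambda}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Zero Duality Gap in Planar Pose Graph Optimization:\\
A Proof by Adjusting Two Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Pose Graph Optimization} (PGO) asks for the positions and orientations
that best fit a collection of relative measurements. Calafiore, Carlone, and
Dellaert showed that Lagrangian duality solves the planar problem whenever
zero is a simple eigenvalue of the \emph{penalized pose graph matrix}: the
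duality gap vanishes, and the optimal estimate is unique up to a rigid motion
and is a multiple of the null vector. Their proof rests on strong duality for
semidefinite programs. Our main contribution is a proof of the full theorem
from one chain of elementary inequalities. If two rotation entries of the
null vector had different moduli, a closed-form change of the two
corresponding multipliers would improve the dual solution. The argument needs
no semidefinite relaxation, separation theorem, or eigenvalue perturbation,
and the positions need not be eliminated. As a by-product, it bounds the
spread of these moduli when the multipliers are only nearly optimal.
\end{abstract}

\section{Introduction}

In \emph{pose graph optimization} (PGO), each node of a graph carries an
unknown position and orientation, and each edge carries a noisy measurement
of one pose as seen from another. A robot that maps a building solves such a
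problem to reconcile its odometry with the places it has recognized. In the
plane, PGO amounts to minimizing a Hermitian form over complex vectors whose
rotation entries have unit modulus.

This problem is nonconvex, but its Lagrangian dual is convex. A dual solution
determines a positive semidefinite matrix, the \emph{penalized pose graph
matrix}. The main theorem of Calafiore, Carlone, and Dellaert~\cite{CCD}
states that, if the kernel of this matrix is a line, then that line contains
the global minimizers. The difficulty is to show that the line contains a
feasible point at all, since a single scale factor has to normalize every
rotation entry at once. This paper gives a direct reason why it does.

\medskip
\noindent{\bf Related work in robotics.}
PGO goes back to Lu and Milios~\cite{LM}. Carlone and Dellaert~\cite{CD}
apply duality to test candidate solutions. The theorem considered here is
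proved in~\cite{CCD} and also appears in the journal article~\cite{CCTD}.
The proof in~\cite{CCD} lifts PGO to a semidefinite program (SDP), and uses
strong duality and complementary slackness to show that the lifted solution
has rank one. Rosen \emph{et al.}~\cite{RCBL} build a fast certifiable solver
on an SDP relaxation. Ding \emph{et al.}~\cite{DCCY} derive noise bounds that
ensure global optimality; this recent work still obtains the rank condition
from the optimality conditions of the SDP \cite[Property~1]{DCCY}.

\medskip
\noindent{\bf Related work in other fields.}
Bandeira, Boumal, and Singer \cite[Lemma~4.3]{BBS} prove the corresponding
statement for angular synchronization, again by SDP duality. Wang and
K{\i}l{\i}n\c{c}-Karzan \cite[Section~5.2]{WK} derive a related criterion for
general quadratic programs from a saddle point theorem. The familiar
certificate lemma, as in \cite[Lemma~2.4]{CAPT}, is elementary, but it takes a
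feasible null vector as a hypothesis. For variables in $\{-1,1\}$, Delorme
and Poljak~\cite{DP} study the dual bound as an eigenvalue optimization
problem, and Malik \emph{et al.}~\cite{MJHG} relate the gap to the kernel of
the optimal dual matrix.

The closest ideas come from minimum trace factor analysis, where one
subtracts a diagonal matrix of largest trace from a real matrix while keeping
the remainder positive semidefinite. In any vector in the range of the
optimal remainder, no entry exceeds in modulus the sum of the moduli of the
others. This is due to Ledermann~\cite{Led} for remainders of rank one. For
general rank, Saunderson \emph{et al.}\
\cite[Proposition~3.1 and Theorem~3.4]{SCPW} obtain it, through SDP duality,
from a result of Grone, Pierce, and Watkins~\cite{GPW} on correlation
matrices. They also certify non-optimality by diagonal matrices of positive
trace \cite[Lemma~3.2]{SCPW}. In the real case without position variables,
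the statement of our Lemma~\ref{lem:exchange} is this condition for vectors
with at most two nonzero entries.

\medskip
\noindent{\bf Contribution.}
The theorem and its formulation belong to~\cite{CCD}. We contribute a proof,
based on two observations: the two-entry condition already implies the whole
theorem, and it can be verified by writing down a better dual point. We have
not found this argument in the literature.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pgo} states the
problem. Section~\ref{sec:duality} contains the complete proof, which uses
none of the results cited above. Section~\ref{sec:discussion} compares it
with the other routes and works through a small example.

\section{Notation and preliminary concepts}
\label{sec:prelim}

We write $x\herm$ for the conjugate transpose, $\|x\|$ for the Euclidean
norm, and $e_1,\dots,e_n$ for the standard basis of $\R^n$. The notation
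$M\succeq0$ means that $M$ is Hermitian and positive semidefinite.

Let $M\succeq0$, and let $\mu>0$ be no larger than any positive eigenvalue of
$M$. Expanding $x$ in an orthonormal basis of eigenvectors gives
\begin{equation}
\label{eq:gap}
x\herm Mx\ \ge\ \mu\|y\|^2,
\qquad y\doteq\text{the orthogonal projection of $x$ onto $(\ker M)^\perp$}.
\end{equation}
In particular, $x\herm Mx=0$ exactly when $Mx=0$.

We also use the following identity for real $s,t,q$, which is checked by
expanding both sides:
\begin{equation}
\label{eq:scalar}
(s-qt)^2=(1-q)(s^2-qt^2)+q(s-t)^2 .
\end{equation}
It is the identity behind the two-term case of Acz\'el's
inequality~\cite{Acz}.

\section{Planar PGO in complex variables}
\label{sec:pgo}

We follow the formulation of~\cite{CCD}. Take a directed graph with nodes
$1,\dots,n$ and edge set $\mathcal E$. The pose of node $i$ consists of a
position $p_i\in\C$ and a rotation $r_i\in\C$ with $|r_i|=1$. Edge $(i,j)$
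carries a measured displacement $\delta_{ij}\in\C$ and a measured rotation
$\omega_{ij}\in\C$ with $|\omega_{ij}|=1$. The cost to be minimized is
\begin{equation}
\label{eq:cost}
\sum_{(i,j)\in\mathcal E}
\Bigl(|p_j-p_i-\delta_{ij}r_i|^2+|r_j-\omega_{ij}r_i|^2\Bigr).
\end{equation}
A common translation of the positions leaves the cost unchanged, so we fix
$p_1=0$. We list the remaining unknowns, rotations first, as
\[
x=(r_1,\dots,r_n,p_2,\dots,p_n)\in\C^{2n-1}.
\]
Being a sum of squared moduli of linear forms, the cost equals $x\herm Wx$
for a matrix $W\succeq0$, the \emph{pose graph matrix}. PGO then reads
\begin{equation}
\label{eq:primal}
f^\star=\inf\bigl\{x\herm Wx:\ |x_1|=\dots=|x_n|=1\bigr\}.
\qquad\text{(Primal problem)}
\end{equation}
Multiplying $x$ by a complex number of unit modulus rotates the whole
configuration about the origin. From here on, the only property of $W$ that
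we use is $W\succeq0$.

\section{Lagrangian duality in PGO}
\label{sec:duality}

Section~\ref{sec:dual} recalls the dual problem and its standard properties.
Section~\ref{sec:analysis} proves the theorem.

\subsection{The dual problem}
\label{sec:dual}

For $\lam\in\R^n$, put $W(\lam)\doteq W-\diag(\lam_1,\dots,\lam_n,0,\dots,0)$.
The Lagrangian of~\eqref{eq:primal} is $x\herm W(\lam)x+\sum_i\lam_i$. It is
bounded below in $x$ exactly when $W(\lam)\succeq0$, in which case $\lam$ is
called \emph{dual feasible}. The dual is therefore
\begin{equation}
\label{eq:dual}
d^\star=\sup\Bigl\{\sum_{i=1}^n\lam_i:\ W(\lam)\succeq0\Bigr\}.
\qquad\text{(Dual problem)}
\end{equation}
By the definition of $W(\lam)$,
\begin{equation}
\label{eq:split}
x\herm Wx=x\herm W(\lam)x+\sum_{i=1}^n\lam_i
\qquad\text{for every primal feasible $x$}.
\end{equation}
Hence $d^\star\le f^\star$. Moreover, if $x$ and $\lam$ are both feasible and
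$W(\lam)x=0$, then both are optimal and $d^\star=f^\star$; this is the
criterion of \cite[Theorem~1]{CCD}.

\begin{proposition}[Existence of a dual solution]
\label{prop:exists}
The supremum in~\eqref{eq:dual} is attained.
\end{proposition}

\begin{proof}
Since $\lam=0$ is feasible, we may restrict attention to the nonempty closed
set of feasible $\lam$ with $\sum_i\lam_i\ge0$. The diagonal of $W(\lam)$ is
nonnegative there, so $\lam_i\le W_{ii}$ for each $i$. These upper bounds and
$\sum_i\lam_i\ge0$ bound each $\lam_i$ from below. The set is thus compact,
and the linear objective has a maximum on it.
\end{proof}

For a dual optimal $\lam^\star$, the matrix $W(\lam^\star)$ is the
\emph{penalized pose graph matrix}. In the terminology of~\cite{CCD}, it has
the \emph{single zero eigenvalue property} (SZEP) if its kernel is
one-dimensional.

\subsection{Analysis of the dual problem}
\label{sec:analysis}

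The next lemma says that, at a dual optimum, the kernel can tie one rotation
entry to another only through a factor of unit modulus.

\begin{lemma}[Adjusting two multipliers]
\label{lem:exchange}
Let $\lam^\star$ be dual optimal, let $i,j\in\{1,\dots,n\}$ (possibly equal),
and let $z\in\C$. If $v_i=zv_j$ for every $v\in\ker W(\lam^\star)$, then
$|z|=1$.
\end{lemma}

\begin{proof}
Set $M=W(\lam^\star)$, $q=|z|$, and $c=\mu/(1+q)^2>0$, with $\mu$ as
in~\eqref{eq:gap}. Take any $x\in\C^{2n-1}$, and let $y$ be its projection
onto $(\ker M)^\perp$. The hypothesis applies to $x-y$, so
$|x_i-zx_j|=|y_i-zy_j|\le(1+q)\|y\|$. Using~\eqref{eq:gap} with this bound,
then the triangle inequality, and then~\eqref{eq:scalar}, we get
\begin{equation}
\label{eq:chain}
x\herm Mx\ \ge\ c\,|x_i-zx_j|^2\ \ge\ c\bigl(|x_i|-q|x_j|\bigr)^2
\ \ge\ c(1-q)\bigl(|x_i|^2-q|x_j|^2\bigr).
\end{equation}
Since $x$ is arbitrary, this says that
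\begin{equation}
\label{eq:step}
\lam^\star+c(1-q)(e_i-qe_j)
\end{equation}
is dual feasible. Its entries sum to $d^\star+c(1-q)^2$, which cannot exceed
$d^\star$. Hence $q=1$.
\end{proof}

Together with Proposition~\ref{prop:exists}, the following statement covers
Propositions~9 and~10, Corollary~1, and the scaling rule of Section~5.1
in~\cite{CCD}.

\begin{theorem}[Calafiore, Carlone, and Dellaert]
\label{thm:main}
Let $\lam^\star$ be any dual optimal point. Then zero is an eigenvalue of
$W(\lam^\star)$. If this eigenvalue is simple, with eigenvector $v$, then
$|v_1|=\dots=|v_n|>0$, and:
\begin{enumerate}
\item[(i)] the duality gap is zero, that is, $d^\star=f^\star$;
\item[(ii)] problem~\eqref{eq:primal} has exactly one optimal solution, up to
a global rotation;
\item[(iii)] this solution is $x^\star=v/|v_1|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exchange} with $z=0$, none of the first $n$ coordinates
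vanishes identically on $\ker W(\lam^\star)$. In particular, the kernel is
not $\{0\}$.

Suppose that the kernel is spanned by $v$. Then $v_1\ne0$, and
Lemma~\ref{lem:exchange} with $j=1$ and $z=v_i/v_1$ gives $|v_i|=|v_1|$ for
all $i\le n$. Thus $x^\star=v/|v_1|$ is primal feasible. By~\eqref{eq:split},
every primal feasible $x$ has cost at least $d^\star$, with equality exactly
when $x$ lies in the kernel. The feasible points of the kernel are the
vectors $\gamma x^\star$ with $|\gamma|=1$, and (i)--(iii) follow.
\end{proof}

If the anchor $p_1=0$ is released, (ii) says that the minimizer
of~\eqref{eq:cost} is unique up to a rotation and a translation of the plane.

The SDP relaxation played no role above. Its exactness now follows as a
consequence, as shown in Appendix~\ref{app:sdp}.

\begin{corollary}[Exactness of the SDP relaxation]
\label{cor:sdp}
Under the SZEP, $x^\star(x^\star)\herm$ is the only minimizer of $\Tr(WX)$
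over the matrices $X\succeq0$ with $X_{11}=\dots=X_{nn}=1$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with other proofs.}
Any proof has to convert the optimality of $\lam^\star$ into the equalities
$|v_1|=\dots=|v_n|$. We know of two standard ways to do so. Each is short to
write down because a general theorem performs the conversion.

The \emph{duality route} \cite{CCD,BBS,DCCY} introduces the lifted program
and checks a constraint qualification. Conic strong duality, which rests on
the separation of convex sets, then supplies a feasible matrix $X$ with
$W(\lam^\star)X=0$. Under the SZEP, the existence of this $X$ is equivalent
to the equalities being sought, so the quoted theorem carries all of the
difficulty. In~\cite{CCD}, the singularity of $W(\lam^\star)$ is proved
separately, by a Schur complement and the connectivity of the graph.

The \emph{first-order route}, in the spirit of the eigenvalue formulation
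of~\cite{DP}, eliminates the positions and maximizes the least eigenvalue of
the reduced matrix over diagonal shifts of zero trace. It then needs the
theorem that a simple eigenvalue is differentiable, and the formula for its
derivative. Alternatively, one can quote Finsler's lemma (see
\cite[Lemma~3.5]{CAPT}) to show that sufficiently small steps in a suitable
direction remain feasible.

Our proof shares with the second route the idea of improving $\lam^\star$.
However, the step~\eqref{eq:step} is explicit, and~\eqref{eq:chain} is the
entire verification of its feasibility: there is no limit to take and no
remainder to control. The only fact assumed about matrices is that Hermitian
matrices are unitarily diagonalizable. One lemma also gives all three facts
needed about the kernel, namely that it is nontrivial, that the rotation
entries of $v$ are nonzero, and that they have equal moduli.

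\paragraph{Nearly optimal multipliers.}
Optimality enters the proof of Lemma~\ref{lem:exchange} only
after~\eqref{eq:step}. Let $n\ge2$, and let $\lam$ be any dual feasible point
such that $\ker W(\lam)$ is a line, spanned by $v$. Let $\mu$ be the smallest
positive eigenvalue of $W(\lam)$. For $i,j\le n$ with $v_j\ne0$, the same
step with $z=v_i/v_j$ raises the objective by $\mu(1-q)^2/(1+q)^2$. Therefore
\[
\left(\frac{|v_i|-|v_j|}{|v_i|+|v_j|}\right)^{2}
\ \le\ \frac{d^\star-\sum_k\lam_k}{\mu}.
\]
The dual suboptimality thus controls how far the rotation entries of $v$ are
from having a common modulus.

\paragraph{A two-node example.}
Take the edges $(1,2)$ and $(2,1)$, with $\omega_{12}=\omega_{21}=1$,
$\delta_{12}=2$, and $\delta_{21}=-4$. Writing $g=2|p_2-r_1-2r_2|^2$, we have
(Appendix~\ref{app:toy})
\begin{align}
x\herm Wx&=g+9\bigl|r_2-\tfrac23r_1\bigr|^2+|r_2|^2 \label{eq:toy1}\\
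&=g+6|r_2-r_1|^2-2|r_1|^2+4|r_2|^2. \label{eq:toy2}
\end{align}
By~\eqref{eq:toy1}, $\lam=(0,1)$ is dual feasible, and the kernel of
$W(\lam)$ is spanned by $(3,2,7)$. The rotation entries have different
moduli, so $\lam$ can be improved. With $i=2$, $j=1$, and $z=2/3$, the first
inequality in~\eqref{eq:chain} holds even for $c=9$, and the
step~\eqref{eq:step} leads to $(-2,4)$. By~\eqref{eq:toy2}, the new kernel is
spanned by the feasible vector $x^\star=(1,1,3)$. Hence $d^\star=f^\star=2$.

Every dual optimal $\lam$ satisfies $W(\lam)x^\star=0$ by~\eqref{eq:split},
and this equation determines $\lam$. The only dual solution here therefore
has a negative entry. The attainment argument in
\cite[Proposition~9]{CCD} restricts the search to $\lam_i\ge0$, which this
example rules out. Proposition~\ref{prop:exists} reaches the same conclusion
without that restriction.

\section{Conclusion}

We have proved the theorem of Calafiore, Carlone, and Dellaert in full by
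comparing rotation entries two at a time. Any mismatch between their moduli
in the null vector yields an explicit dual improvement, so there is none at
the optimum. The null vector can then be scaled to a feasible point, and the
zero gap and uniqueness are read off from the Lagrangian. The argument
applies to every positive semidefinite cost matrix, and so also covers
weighted versions of~\eqref{eq:cost}.

\section{Appendix}

\subsection{Proof of Corollary~\ref{cor:sdp}: Exactness of the SDP Relaxation}
\label{app:sdp}

The matrix $x^\star(x^\star)\herm$ is feasible and has cost $d^\star$. Write
any feasible $X$ as $\sum_k u_ku_k\herm$. Its first $n$ diagonal entries equal
one, so
\[
\Tr(WX)=d^\star+\sum_k u_k\herm W(\lam^\star)u_k\ \ge\ d^\star .
\]
Equality forces every $u_k$ to be a multiple of $x^\star$. Then
$X=t\,x^\star(x^\star)\herm$ for some $t\ge0$, and $X_{11}=1$ gives $t=1$.
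\qed

\subsection{Computations for the Example in Section~\ref{sec:discussion}}
\label{app:toy}

With $p_1=0$, the cost~\eqref{eq:cost} is
$|p_2-2r_1|^2+|p_2-4r_2|^2+2|r_1-r_2|^2$. By the parallelogram law, the first
two terms add up to $g+2|r_1-2r_2|^2$. Hence
\[
x\herm Wx=g+4|r_1|^2-12\,\mathrm{Re}(\bar r_1r_2)+10|r_2|^2,
\]
and both~\eqref{eq:toy1} and~\eqref{eq:toy2} expand to this expression.

\end{document}
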